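# How Nonconvex Can the Penalty Be? Critical Points of the Logarithmic Relaxation of Matrix Completion

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Algorithms that complete a low-rank matrix with a logarithmic penalty on the singular values are known to reach a critical point. We ask when that point must be the unknown matrix. For a well-conditioned incoherent $n\times n$ matrix $M$ of rank $r$, about $nr\log^6n$ random entries suffice to make $M$ the only critical point of the constrained problem. No initialization, rank bound or entrywise bound is required. At fixed rank and sampling ratio, this holds until the dimensionless concavity $a\|M\|$ reaches $\sqrt n$, and until it reaches $n$ if the entries are bounded, in both cases up to logarithmic factors. The second threshold is sharp. Above it, superpolynomially many spurious local minimizers appear, even for a rank-one matrix with 99% of its entries observed. As a consequence of the positive result, we obtain a global recovery guarantee for Forward-Backward splitting.

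KEY WORDS: Matrix Completion, Nonconvex Minimization, Log-det Heuristic, Spurious Local Minimizers, Forward-Backward Splitting.

## 1. INTRODUCTION

Let $M\in\mathbb R^{n\times n}$ be a low-rank matrix observed on a random set $\Omega$ of entries, and let $\mathcal P_\Omega$ set all other entries to zero. A widely used substitute for the rank is

$$R(X)=\frac1a\sum_i\log\bigl(1+a\sigma_i(X)\bigr),\qquad a>0. \tag{1}$$

Up to normalization, this is the log-det surrogate of Fazel, Hindi and Boyd [1]. It tends to the nuclear norm as $a\to0$, and a multiple of it tends to the rank as $a\to\infty$. One solves either

$$\min_{X\in\mathcal X}\{R(X):\mathcal P_\Omega X=\mathcal P_\Omega M\} \tag{2}$$

or, for possibly noisy data $\tilde M$,

$$\min_{X\in\mathcal X}\Bigl\{F(X)=\tfrac12\|\mathcal P_\Omega(X-\tilde M)\|_F^2+\lambda R(X)\Bigr\}. \tag{3}$$

Here $\mathcal X$ is the whole space or a box of admissible values.

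Lazzaro [2] chooses $a$ so that each backward step of Forward-Backward splitting for (3) is convex. She obtains convergence to a critical point and reports excellent recovery, while identifying bad local minima as the danger of the approach. Convexity of each step does not exclude that danger. The question left open is how large $a$ can be before wrong critical points exist.

### 1.1. Existing results

Exact recovery by the nuclear norm was established in [3–5], and its optimal sample size has recently been obtained [6, 7]. These proofs certify that $M$ is a local minimizer and then appeal to convexity.

For logarithmic penalties, the general theory gives convergence to critical points [2, 8]. Reweighted least squares has a fast local rate near $M$ [9]. Results about all stationary points of concave penalties rely on restricted strong convexity or restricted isometry [10, 11]. Entry sampling fails these conditions, because its kernel contains rank-one matrices. The usual remedy is an entrywise bound, together with a weaker inequality that contains an additive tolerance [12, 13].

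A different line of work fixes the rank. It studies factorized objectives [14, 15], or particular iterations with nearly optimal sample size [16]. Those results do not cover (2), whose critical points may have any rank. We know of no earlier theorem that excludes all spurious critical points of (2) under random sampling, or that proves their existence.

### 1.2. Contribution and paper organization

Let $p$ be the sampling probability. For bounded rank, coherence and condition number, and up to logarithmic factors, our results are as follows.

| Concavity | Critical points of (2) |
|---|---|
| $a\lVert M\rVert\lesssim\sqrt{np}$ | $M$ is the only one. |
| $a\lVert M\rVert\lesssim np$ | $M$ is the only one whose rows and columns have norm $O(\lVert M\rVert/\sqrt n)$. |
| $a\lVert M\rVert\gtrsim n$, $p$ fixed | For the all-ones matrix there are $n^{\Omega(\log n)}$ spurious local minimizers. |

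The positive results rest on the observation that stationarity itself makes a matrix incoherent in a weighted sense. We prove a sampling inequality that holds uniformly under this weak form of incoherence. The negative result builds a local minimizer from a small, fully observed block of $\Omega$ that cannot be enlarged.

Section 2 describes the critical points. Section 3 proves the recovery theorem, and Section 4 constructs the spurious minimizers. Section 5 treats the Forward-Backward algorithm, and Section 6 states what remains open. Four auxiliary proofs are in the Appendices.

## 2. THE LOGARITHMIC RELAXATION AND ITS CRITICAL POINTS

We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, nuclear, Frobenius and entrywise maximum norms. The largest Euclidean norm of a row or column of $X$ is $\|X\|_{2,\infty}$, and $X_i$ is its $i$th row. The letters $c,C$ denote positive absolute constants. We assume:

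**A1-** Each entry belongs to $\Omega$ independently with probability $p$.

**A2-** $M=U\Sigma V^T$ is a fixed matrix of rank $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and $\|U_i\|^2,\|V_i\|^2\le\mu_0r/n$ for all $i$.

**A3-** $\mathcal X=[l,u]^{n\times n}$ contains $M$, where $-\infty\le l\le0\le u\le+\infty$.

In problem (2) we take $\tilde M=M$. Set

$$P=I-UU^T,\qquad Q=I-VV^T,\qquad \theta=\frac1{1+a\sigma_r},\qquad \omega=\|\mathcal P_\Omega\tilde M\|_{2,\infty}.$$

The function $R$ is the nuclear norm plus a $C^1$ spectral function. If $X=U_X\Sigma_XV_X^T$ is a compact singular value decomposition, then $\partial R(X)$ consists of the matrices

$$G=U_X(I+a\Sigma_X)^{-1}V_X^T+N,\qquad U_X^TN=0,\quad NV_X=0,\quad\|N\|\le1.$$

With $\psi(x)=x/(1+ax)$, every such $G$ satisfies

$$\|G\|\le1,\qquad GX^T=\Psi_L(X):=U_X\psi(\Sigma_X)U_X^T,\qquad X^TG=\Psi_R(X):=V_X\psi(\Sigma_X)V_X^T. \tag{4}$$

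**Definition 2.1**
A feasible $X$ is *critical* for (2) if some $G\in\partial R(X)$ satisfies $\langle G,X'-X\rangle\ge0$ for all feasible $X'$. It is critical for (3) if the same holds with $\mathcal P_\Omega(X-\tilde M)+\lambda G$ in place of $G$.

Every local minimizer is critical. The following lemma gives the weighted incoherence mentioned above.

**Lemma 2.1**
At a critical point of (2) or (3), all diagonal entries of $\Psi_L(X)$ and $\Psi_R(X)$ are at most $\omega$.

*Proof:* An unobserved entry can be replaced by zero, so $G_{ij}X_{ij}\le0$ off $\Omega$.

On $\Omega$ we have $G_{ij}X_{ij}\le|G_{ij}||\tilde M_{ij}|$. This is clear for (2). For (3), criticality gives $X_{ij}=\pi(\tilde M_{ij}-\lambda G_{ij})$, where $\pi$ is the projection onto $[l,u]$. The inequality follows because $\pi$ is nondecreasing and $|\pi(x)|\le|x|$.

Sum along a row or a column, and use (4) and the Cauchy–Schwarz inequality. □

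## 3. RECOVERY FROM ANY CRITICAL POINT

**Theorem 3.1**
There are absolute constants $c_1,C>0$ with the following property. Assume A1 and A2, with $p\ge C\mu_0r\log^3n/n$. With probability at least $1-2n^{-3}$, the statements below hold simultaneously for all $a$, $\lambda$, $\tilde M$ and all boxes satisfying A3. Let $X$ satisfy

$$\frac{\omega}{\sigma_r}+a\min\Bigl\{\omega,\frac{\|X\|_{2,\infty}^2}{\sigma_r}\Bigr\}\le\frac{c_1p}{\log^3n}. \tag{5}$$

1. If $X$ is critical for (2), then $X=M$.
2. If $X$ is critical for (3) and $0<\lambda\le c_1p\sigma_r$, then

$$\|X-M\|_F\le\sqrt{\frac{\sigma_r}{\lambda}}\,\|\mathcal P_\Omega(\tilde M-M)\|_F+C\theta\sqrt{\frac{r\lambda\sigma_r}{p}}. \tag{6}$$

When the first term of the minimum is used, (5) places no restriction on $X$.

The proof uses the factorization norm

$$\gamma(Y)=\inf\Bigl\{\max_i\|A_i\|\cdot\|B\|_F:\ Y=AB^T\Bigr\}$$

and has three steps:

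I- the error $X-M$ is controlled by its observed part and by $\gamma$ (Proposition 3.1);

II- the derivative of $R$ in the direction $X-M$ controls the weight of $X$ outside the singular spaces of $M$ (Lemmas 3.1 and 3.2);

III- at a critical point, this weight controls $\gamma$ (Lemma 3.3).

**Proposition 3.1**
If $p\ge C\mu_0r\log^3n/n$, then with probability at least $1-n^{-3}$ every $Z\in\mathbb R^{n\times n}$ satisfies

$$p\|Z\|_F^2\le C\|\mathcal P_\Omega Z\|_F^2+C\log^3n\,\bigl(\gamma(ZQ)^2+\gamma(Z^TP)^2\bigr). \tag{7}$$

The proof is in Appendix A. The next lemma is a form of the standard dual certificate [4, 5]. Its derivation is in Appendix B.

**Lemma 3.1**
Under the same hypothesis, with probability at least $1-n^{-3}$, the matrix $W=U(I+a\Sigma)^{-1}V^T$ satisfies, for all $a>0$ and all $Z$,

$$|\langle W,Z\rangle|\le\frac\theta4\|PZQ\|_*+C\theta\sqrt{r/p}\,\|\mathcal P_\Omega Z\|_F. \tag{8}$$

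For the rest of this Section we work on these two events. Given $X$, put

$$Z=X-M,\quad z=\|Z\|_F,\quad y=\|\mathcal P_\Omega Z\|_F,\quad t=\max\{\operatorname{Tr}P\Psi_L(X),\operatorname{Tr}Q\Psi_R(X)\}.$$

Note that $PZ=PX$ and $ZQ=XQ$.

**Lemma 3.2**
For every $X$ and every $G\in\partial R(X)$,

$$\langle G,Z\rangle\ge\frac t2-\frac{4z^2}{\sigma_r}-C\theta\sqrt{r/p}\;y. \tag{9}$$

Weak convexity of $R$ would give a quadratic loss $az^2$. The loss in (9) does not grow with $a$.

*Proof:* If $g$ is 1-Lipschitz and $S,S'$ are symmetric, expansion in their eigenbases gives $\|g(S)-g(S')\|_F\le\|S-S'\|_F$. Apply this to $g(x)=\psi(|x|)$ and the symmetric dilations of $X$ and $M$. We obtain $\|\Psi_R(X)-\Psi_R(M)\|_F\le\sqrt2z$.

By (4),

$$M^T(G-W)=\Psi_R(X)-\Psi_R(M)-Z^TG,$$

so $\|U^T(G-W)\|_F\le3z/\sigma_r$. Hence

$$\langle G,Z\rangle=\langle G,PX\rangle+\langle U^TG,U^TZ\rangle\ge\operatorname{Tr}P\Psi_L(X)+\langle W,Z\rangle-3z^2/\sigma_r.$$

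Together with the transposed argument, this gives

$$\langle G,Z\rangle\ge t+\langle W,Z\rangle-3z^2/\sigma_r. \tag{10}$$

Next, $X=U_X\psi(\Sigma_X)V_X^T+a\Psi_L(X)X$ and $0\preceq a\Psi_L(X)\preceq I$. Applying $\|AB^T\|_*\le\|A\|_F\|B\|_F$ to both terms, we find

$$\|PZQ\|_*=\|PXQ\|_*\le t+\sqrt{at}\,z.$$

Since $\theta\le1$ and $\theta^2a\le1/\sigma_r$, it follows that $\frac\theta4\|PZQ\|_*\le t/2+z^2/\sigma_r$. Insert this in (8), and then in (10). □

**Lemma 3.3**
At a critical point, both $\gamma(ZQ)^2$ and $\gamma(Z^TP)^2$ are at most

$$\omega t+2a\min\{\omega z^2,\ \|X\|_{2,\infty}^2\,t\}.$$

*Proof:* Let $\chi(x)=x+ax^2$. Then $\psi(x)\chi(x)=x^2$ and $\chi(x)\le\psi(x)+2ax^2$. We factor $ZQ=XQ=AB^T$ in two ways, using Lemma 2.1 each time.

With $A=U_X\psi(\Sigma_X)^{1/2}$ and $B=QV_X\chi(\Sigma_X)^{1/2}$, we have $\|A_i\|^2\le\omega$ and $\|B\|_F^2\le t+2az^2$.

With $A=U_X\chi(\Sigma_X)^{1/2}$ and $B=QV_X\psi(\Sigma_X)^{1/2}$, we have $\|A_i\|^2\le\omega+2a\|X\|_{2,\infty}^2$ and $\|B\|_F^2\le t$.

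The bound for $Z^TP$ follows by transposition. □

*Proof of Theorem 3.1:* By Lemma 3.3 and (5), each squared factorization norm in (7) is at most $2c_1p(\sigma_rt+z^2)/\log^3n$. Therefore

$$z^2\le Cy^2/p+Cc_1(\sigma_rt+z^2), \tag{11}$$

where $C$ does not depend on $c_1$.

For (2), we have $y=0$, and taking $X'=M$ in Definition 2.1 gives $\langle G,Z\rangle\le0$. Thus (9) yields $\sigma_rt\le8z^2$. For small $c_1$, (11) forces $z=0$.

For (3), let $\delta=\|\mathcal P_\Omega(\tilde M-M)\|_F$. The choice $X'=M$ gives $y^2+\lambda\langle G,Z\rangle\le\delta y$. Put $d=\delta+C\lambda\theta\sqrt{r/p}$. By (9) and $2dy\le d^2+y^2$,

$$y^2+\lambda t\le8\lambda z^2/\sigma_r+d^2.$$

Since $\lambda\le c_1p\sigma_r$, substitution in (11) gives $z^2\le Cc_1(z^2+\sigma_rd^2/\lambda)$. For small $c_1$ we conclude that $z^2\le\sigma_rd^2/\lambda$, which is (6). □

**Corollary 3.1**
Assume A1–A3, let $\kappa=\sigma_1/\sigma_r$, and suppose that

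$$p\ge C\kappa^2\mu_0r\log^6n/n. \tag{12}$$

With probability at least $1-3n^{-3}$, $M$ is the only critical point of (2) whenever

$$a\sigma_1\le\frac{c}{\log^3n}\sqrt{\frac{np}{\mu_0r}}\qquad\text{or}\qquad a\le\frac{c\,p\,\sigma_r}{n\max\{l^2,u^2\}\log^3n}. \tag{13}$$

*Proof:* We have $\|M\|_{2,\infty}^2\le\sigma_1^2\mu_0r/n$ and $\|M\|_\infty\le\sigma_1\mu_0r/n$. By Bernstein's inequality, with probability at least $1-n^{-3}$,

$$\omega^2\le2p\|M\|_{2,\infty}^2+C\log n\,\|M\|_\infty^2\le4p\sigma_1^2\mu_0r/n.$$

Also $\|X\|_{2,\infty}^2\le n\max\{l^2,u^2\}$ on $\mathcal X$. Thus (12) and (13) make each summand in (5) at most half of the right-hand side. A critical point exists because $R$ is coercive. □

## 4. SPURIOUS LOCAL MINIMIZERS

In this Section $p\in(0,1)$ is fixed and $M=\mathbf 1\mathbf 1^T$, so that $\|M\|=n$. Let $s$ be the largest integer with $np^s\ge\log^{3/2}n$. Then $s\sim\log n/\log(1/p)$.

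**Theorem 4.1**
Let $a=a_n\ge200s^2/\sqrt p$. Let $\mathcal X$ be either $\mathbb R^{n\times n}$ or $[-50s^2,1]^{n\times n}$. With probability tending to one, problem (2) has at least

$$\exp\Bigl((1-o(1))\frac{\log^2n}{\log(1/p)}\Bigr)$$

local minimizers $X$ of rank $2s-1$ with $R(X)>R(M)$.

For this matrix and this box, Corollary 3.1 excludes spurious critical points when $a\le c_p\log^{-7}n$. Theorem 4.1 produces spurious local minimizers when $a\ge C_p\log^2n$. The transition therefore occurs at $a\|M\|=n$, up to logarithmic factors. This is where the scale $1/a$ of the penalty equals the size of one entry.

### 4.1. Maximal observed blocks

Call $(I,J)$ *maximal* if $|I|=|J|=s$, $I\times J\subset\Omega$, and no row or column can be added while preserving this inclusion.

A row $x\notin I$ is *private* to $j\in J$ if $(x,j)$ is its only unobserved entry in the columns $J$. Columns private to $i\in I$ are defined symmetrically. A maximal pair is *rich* if every element of $I$ and of $J$ has at least

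$$h=\tfrac12(1-p)\log^{3/2}n$$

private columns or rows, respectively.

**Lemma 4.1**
The number $N_s$ of maximal pairs satisfies $N_s/\mathbb EN_s\to1$ in probability, and $\log\mathbb EN_s\sim s\log n$. Conditional on being maximal, a given pair is rich with probability $1-o(1)$.

The proof is in Appendix C.

Fix a rich pair. Consider $n\times2s$ matrices $A,B$, with columns indexed by $I\sqcup J$, such that:

- $A\mathbf 1=\mathbf 1$, $A_i=e_i^T$ for $i\in I$, and every other row $A_x$ is supported on $\{j\in J:(x,j)\notin\Omega\}$;
- $B\mathbf 1=\mathbf 1$, $B_j=e_j^T$ for $j\in J$, and every other row $B_y$ is supported on $\{i\in I:(i,y)\notin\Omega\}$.

In the box case, also require $A,B\ge0$ entrywise. Such matrices exist by maximality. Let $\mathcal C$ be the family

$$X=\mathbf 1\mathbf 1^T+Z,\qquad Z=-A\operatorname{Diag}(w)^{-1}B^T,\qquad w>0,\quad\sum_mw_m=1. \tag{14}$$

The matrix $Z$ vanishes on $\Omega$ and on $I^c\times J^c$. Moreover,

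$$X=A\bigl(\mathbf 1\mathbf 1^T-\operatorname{Diag}(w)^{-1}\bigr)B^T.$$

The middle factor annihilates $w$, and by interlacing its other eigenvalues are at most $-1$. Because of the private rows and columns, $A$ and $B$ contain identity submatrices of order $2s$. Consequently

$$\operatorname{rank}X=2s-1,\quad\sigma_{2s-1}(X)\ge1,\qquad\operatorname{rank}Z=2s,\quad\sigma_{2s}(Z)\ge1. \tag{15}$$

The vectors $\xi_0=A(A^TA)^{-1}w$ and $\zeta_0=B(B^TB)^{-1}w$ lie in the column and row spaces of $Z$, respectively. They satisfy

$$\|\xi_0\|,\|\zeta_0\|\le1,\qquad Z^T\xi_0=Z\zeta_0=-\mathbf 1,\qquad X^T\xi_0=X\zeta_0=0. \tag{16}$$

Each number $1-1/w_m$ is an entry of $X$. A bound on $X$ therefore confines $(A,B,w)$ to a compact set of admissible parameters. Hence $R$ attains its minimum on $\mathcal C$. From now on $X$ denotes a minimizer, chosen as a function of the part of $\Omega$ outside $I^c\times J^c$.

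The function

$$f(Y)=\sum_{i<2s}\log(1+a\sigma_i(Y))$$

equals $aR$ on $\mathcal C$. By (15), it is $C^1$ near $X$, and

$$\Gamma:=\nabla f(X)=aU_X(I+a\Sigma_X)^{-1}V_X^T,\qquad\|\Gamma\|\le1.$$

Let $\mathcal U\subset\mathbb R^{I^c}$ be spanned by the columns of $A$ indexed by $J$. Let $\mathcal V\subset\mathbb R^{J^c}$ be spanned by the columns of $B$ indexed by $I$.

**Lemma 4.2**
For large $n$ and $a\ge200s^2$:

1. the orthogonal projectors onto $\mathcal U$ and $\mathcal V$ have diagonal entries at most $4/h$;
2. $|\langle\Gamma,Z\rangle|\le11s^2$, and the diagonals of $\Gamma Z^T$ and $\Gamma^TZ$ have Euclidean norm at most $5s$;
3. $w_m\ge1/(50s^2)$ for every $m$.

The proof is in Appendix D. In the box case the entries of $A,B$ lie in $[0,1]$, so part 3 shows that $X$ is feasible.

### 4.2. Local minimality in the full feasible set

*Proof of Theorem 4.1:* Let $T_0=\mathcal U\otimes\mathbb R^{J^c}+\mathbb R^{I^c}\otimes\mathcal V$. This space is independent of the observations in $I^c\times J^c$. By Lemma 4.2, $\|\mathcal P_{T_0}e_xe_y^T\|_F^2\le8/h$.

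The matrix Chernoff inequality [17] gives $\mathcal P_{T_0}\mathcal P_\Omega\mathcal P_{T_0}\succeq\frac p2\mathcal P_{T_0}$, except with conditional probability at most $n^2e^{-ph/64}=o(1)$. Call a rich pair *good* when this inequality holds. By Lemma 4.1 and Markov's inequality, there are $(1-o(1))\mathbb EN_s$ good pairs with probability tending to one.

Fix a good pair. If $E$ is supported on $I^c\times J^c$ and vanishes on $\Omega$, then $\mathcal P_\Omega\mathcal P_{T_0}E=-\mathcal P_\Omega\mathcal P_{T_0}^\perp E$. Hence

$$\|E\|_F\le2p^{-1/2}\|\mathcal P_{T_0}^\perp E\|_F. \tag{17}$$

We use one consequence of the smoothness of the manifold of rank-$k$ matrices. If $Y'\to Y$, both have rank $k$, and $D\to0$, then

$$\operatorname{dist}_F(Y'+D,\{\operatorname{rank}\le k\})=\|(I-YY^+)D(I-Y^+Y)\|_F+o(\|D\|_F). \tag{18}$$

Now keep $n$ fixed, and let a feasible $\hat X$ tend to $X$. All remaining $o(\cdot)$ terms refer to this limit. Put $b=\sum_{i\ge2s}\sigma_i(\hat X)$. We move $\hat X$ back to $\mathcal C$ and compare the cost with the saving $ab$ obtained by removing these singular values.

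*Step 1: removing the block $I^c\times J^c$.* Write $\hat X-M=Z_1+E$, where $E$ is the part on $I^c\times J^c$. Near $X$, the matrix $Z_1$ has rank $2s$. Also $\hat X-M$ is within distance $b$ of a matrix of rank at most $2s$. By (18) at $Z$, and by (17),

$$\|E\|_F\le3b/\sqrt p.$$

Thus $X_1=M+Z_1$ is within distance $4b/\sqrt p$ of a matrix of rank at most $2s-1$.

*Step 2: restoring the normalizations.* Let $\mathbf 1-e$ and $\mathbf 1-e'$ be the projections of $\mathbf 1$ onto the column and row spaces of $Z_1$. Then $e,e'\to0$, the vector $e$ vanishes on $I$, and $e'$ vanishes on $J$.

Expand $(\mathbf 1-e)_{I^c}$ in the columns $J$ of $-Z_1$, and $(\mathbf 1-e')_{J^c}$ in its rows $I$. The coefficients form a vector $w'\to w$, and

$$Z_1=-A'\operatorname{Diag}(w')^{-1}B'^T.$$

Here $A',B'$ satisfy all the conditions of Section 4.1, except that their row sums are $\mathbf 1-e$ and $\mathbf 1-e'$. Put $\eta=\sum_mw'_m-1$. Normalizing the rows and $w'$ gives

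$$X_2=M+(1+\eta)\operatorname{Diag}(\mathbf 1-e)^{-1}Z_1\operatorname{Diag}(\mathbf 1-e')^{-1}\in\mathcal C.$$

With $\varepsilon=|\eta|+\|e\|+\|e'\|$, we have

$$D:=X_2-X_1=\eta Z+\operatorname{Diag}(e)Z+Z\operatorname{Diag}(e')+o(\varepsilon). \tag{19}$$

The orthogonality defining $e,e'$ gives $ZZ^+e=o(\varepsilon)$ and $Z^+Ze'=o(\varepsilon)$. Hence (16) yields, up to errors $o(\varepsilon)$,

$$\xi_0^TD\zeta_0=-\eta,\qquad(I-ZZ^+)D\zeta_0=-e,\qquad(I-Z^+Z)D^T\xi_0=-e'.$$

Each left-hand side has norm at most $\|(I-XX^+)D(I-X^+X)\|_F$. By (18) and Step 1, this is at most $4b/\sqrt p+o(\varepsilon)$. Therefore $\varepsilon\le16b/\sqrt p$.

*Step 3: comparing values.* By (19), Lemma 4.2 and $\|\Gamma\|_F\le\sqrt{2s}$,

$$|f(\hat X)-f(X_2)|\le\sqrt{2s}\,\|E\|_F+11s^2\varepsilon+o(b)\le190s^2b/\sqrt p.$$

Since $aR(\hat X)=f(\hat X)+ab+o(b)$ and $f(X_2)\ge f(X)$,

$$aR(\hat X)\ge aR(X)+\bigl(a-190s^2/\sqrt p-o(1)\bigr)b\ge aR(X).$$

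Thus $X$ is a local minimizer.

It is not a global minimizer. Indeed $\sigma_1(X)\ge n-s$ and $\sigma_2(X)\ge1$, which give $R(X)>R(M)$.

Finally, rows of $Z$ in $I$ have at least $h>s$ nonzero entries, while the other rows have at most $s$. The same holds for columns. Hence $X$ determines $(I,J)$, and different good pairs give different minimizers. □

## 5. THE FORWARD-BACKWARD ALGORITHM

Take $\mathcal X=\mathbb R^{n\times n}$ and exact data. Without rank truncation, the iteration FBMC of [2] is

$$X^{(k)}=\operatorname{prox}_{\frac\lambda\mu R}\Bigl(X^{(k-1)}-\frac1\mu\mathcal P_\Omega(X^{(k-1)}-M)\Bigr),\qquad\mu>1. \tag{20}$$

Its backward step is convex when $a\le\mu/\lambda$. One further bound on $a$, computable from the observations, guarantees recovery.

**Corollary 5.1**
Assume A1, A2 and (12). With probability at least $1-3n^{-3}$, whenever

$$0<\lambda\le c_1p\sigma_r,\qquad a\le\min\Bigl\{\frac\mu\lambda,\frac{c_1p}{2\omega\log^3n}\Bigr\}, \tag{21}$$

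the iterates (20) satisfy, for every starting matrix,

$$\limsup_k\|X^{(k)}-M\|_F\le\frac{C}{1+a\sigma_r}\sqrt{\frac{r\lambda\sigma_r}{p}}.$$

In particular, suppose that continuation uses parameters $(\lambda_i,a_i)$ satisfying (21), with $\lambda_i\to0$. Then the cluster points of its inner loops converge to $M$ as $i\to\infty$.

*Proof:* The usual descent estimate [2, 8] is

$$F(X^{(k)})+\tfrac{\mu-1}2\|X^{(k)}-X^{(k-1)}\|_F^2\le F(X^{(k-1)}).$$

Since $F$ is coercive and nonnegative, the iterates are bounded and their increments tend to zero. The graph of $\partial R$ is closed, so every cluster point is critical. The proof of Corollary 3.1 and (21) give (5), and we apply (6). □

## 6. CONCLUSIONS

From a number of samples nearly linear in $nr$, the logarithmic relaxation has no spurious critical points over a polynomially large range of concavities. Beyond a threshold, however, no fixed sampling ratio below one removes its spurious local minimizers. Letting $a=\mu/\lambda$ grow during continuation keeps every backward step convex, but eventually crosses this threshold.

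Sharpness of the second bound in (13) is proved here for fixed $p$, using a rank-one matrix and the box of Theorem 4.1. Without a box, the transition in $a\|M\|$ for that matrix is located only between $\sqrt n$ and $n$, up to logarithmic factors. We also do not prove that the logarithmic penalty needs fewer samples than the nuclear norm.

## A. PROOF OF PROPOSITION 3.1

The argument uses Johnson–Lindenstrauss sketches and a count of entries at each scale. It is related to the max-norm bounds of [18] and the scale-by-scale argument of [19]. Here each row and column receives a sketch of its own length, and the two factorizations decode different entries.

*Proof:* Let $\mathcal K$ be the set of $Z$ such that

$$\gamma(ZQ)^2+\gamma(Z^TP)^2+(\mu_0r/n)\|Z\|_F^2<1.$$

Its elements satisfy $\|Z\|_\infty\le2$. We claim that, for $n^{-2}\le\tau\le1$, the set $\mathcal K$ is covered by $\exp(C\tau^{-2}\log^2n)$ entrywise balls of radius $\tau$. Put $\epsilon=\tau/3$.

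The dual Sudakov inequality [20] states that the Euclidean unit ball can be covered by $\exp(C\epsilon^{-2}(\mathbb E|g|)^2)$ balls of radius $\epsilon$ for any norm $|\cdot|$, where $g$ is standard Gaussian. Apply it to $|H|=\sqrt{n/(\mu_0r)}\,\|HV^T\|_\infty$, for which $\mathbb E|g|\le C\sqrt{\log n}$. Thus $ZVV^T$ can be described to entrywise accuracy $\epsilon$ with $C\epsilon^{-2}\log n$ bits. The same holds for $UU^TZ$.

Write $ZQ=AB^T$ and $Z^TP=A'B'^T$, where the rows of $A,A'$ have norm at most one and $\|B\|_F,\|B'\|_F\le1$. Pad the factors to a common width. Assign to row $i$ the length

$$m_i=\lceil C\epsilon^{-2}\|B'_i\|^2\log n\rceil\quad\text{if }\|B'_i\|>\epsilon,\qquad m_i=0\quad\text{otherwise}.$$

Assign a length $m'_j$ to column $j$ in the same way, using $B_j$. The sum of all lengths is at most $C\epsilon^{-2}\log n$.

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors. For row $i$, store $\langle g_k,A_i\rangle$ and $\langle g_k,B'_i\rangle$ for $k\le m_i$. For column $j$, store $\langle g_k,B_j\rangle$ and $\langle g_k,A'_j\rangle$ for $k\le m'_j$.

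If $m'_j\le m_i$, decode $Z_{ij}=(ZVV^T)_{ij}+\langle A_i,B_j\rangle$ by replacing the inner product with

$$\frac1{m'_j}\sum_{k\le m'_j}\langle g_k,A_i\rangle\langle g_k,B_j\rangle,$$

or with zero if $m'_j=0$. By Bernstein's inequality, the error is at most $\epsilon$ with probability at least $1-n^{-3}$. If $m_i<m'_j$, proceed symmetrically with $Z_{ij}=(UU^TZ)_{ij}+\langle B'_i,A'_j\rangle$.

There is therefore a realization for which all $n^2$ estimates succeed and all stored numbers have modulus at most $n$. Rounding these numbers to multiples of $n^{-4}$ adds an error of at most $\epsilon$. Each number costs $O(\log n)$ bits, as does each nonzero length with its index. The decoder does not need the vectors $g_k$. This proves the claim.

For a fixed set $S$ of entries, $\mathbb Ee^{-|S\cap\Omega|}\le e^{-p|S|/2}$. Hence $p|S|\le2|S\cap\Omega|+2v$, except with probability $e^{-v}$. Apply this to $S=\{|\hat Z_{ij}|>2\tau\}$, for every center $\hat Z$ of the cover and every dyadic $\tau\in[n^{-2},1]$. Take $v=C\tau^{-2}\log^2n$. With probability at least $1-n^{-3}$, all $Z\in\mathcal K$ and all these $\tau$ satisfy

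$$p\,\#\{|Z_{ij}|>3\tau\}\le2\,\#\{(i,j)\in\Omega:|Z_{ij}|>\tau\}+C\tau^{-2}\log^2n.$$

Multiply by $\tau^2$ and sum over $\tau$. Entries of modulus at most $6n^{-2}$ contribute at most $36n^{-2}$ to $\|Z\|_F^2$. We obtain

$$p\|Z\|_F^2\le C\|\mathcal P_\Omega Z\|_F^2+C\log^3n\qquad(Z\in\mathcal K).$$

Rescale, and absorb the term $C(\mu_0r/n)\log^3n\,\|Z\|_F^2$ into the left-hand side. □

## B. PROOF OF LEMMA 3.1

*Proof:* Let $\mathcal P_TZ=Z-PZQ$ and $\nu=\mu_0r/n$. We use the following Bernstein estimates from [5]. Let $\Omega'$ be sampled at rate $q\ge C\nu\log n$, put $\mathcal R=q^{-1}\mathcal P_{\Omega'}$, and fix $H\in T$. For sufficiently large constants, with probability at least $1-n^{-6}$,

$$\|\mathcal P_T\mathcal R\mathcal P_T-\mathcal P_T\|\le\tfrac12,\qquad\|H-\mathcal P_T\mathcal RH\|_\infty\le\tfrac12\|H\|_\infty,$$

$$\|H-\mathcal P_T\mathcal RH\|_{2,\infty}\le\tfrac12\nu^{-1/2}\|H\|_\infty+\tfrac12\|H\|_{2,\infty},$$

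$$\|\mathcal RH-H\|\le C\Bigl(\frac{\log n}q\|H\|_\infty+\sqrt{\frac{\log n}q}\,\|H\|_{2,\infty}\Bigr).$$

We follow the golfing scheme [4]. Write $\Omega$ as a union of $m=\lceil4\log_2n\rceil$ independent samples with rates $q_k\ge p/(2k^2)$. Start from $H_0=\sum_{i\ge j}u_iv_i^T$, where $u_i,v_i$ are the singular vectors of $M$, and put $H_k=H_{k-1}-\mathcal P_T\mathcal R_kH_{k-1}$. Then

$$\|H_k\|_F\le2^{-k}\sqrt r,\qquad\|H_k\|_\infty\le2^{-k}\nu,\qquad\|H_k\|_{2,\infty}\le(k+1)2^{-k}\sqrt\nu.$$

Define

$$Y=\sum_{k=1}^m\mathcal R_kH_{k-1}+\mathcal P_\Omega(\mathcal P_T\mathcal P_\Omega\mathcal P_T)^{-1}H_m.$$

This matrix is supported on $\Omega$, and $\mathcal P_TY=H_0$. Its last term has Frobenius norm at most $\sqrt{2/p}\,\|H_m\|_F\le1/8$. Also $\|\mathcal R_kH_{k-1}\|_F\le\sqrt{2/q_k}\,\|H_{k-1}\|_F$.

Summing the estimates gives $\|PYQ\|\le1/4$ and $\|Y\|_F\le C\sqrt{r/p}$. Since $H_0=Y-PYQ$,

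$$|\langle H_0,Z\rangle|\le\tfrac14\|PZQ\|_*+C\sqrt{r/p}\,\|\mathcal P_\Omega Z\|_F.$$

Take a union bound over $j\le r$. For every $a$, the matrix $W$ is a nonnegative combination of these $r$ matrices $H_0$, with total weight $\theta$. □

## C. PROOF OF LEMMA 4.1

*Proof:* We use the second moment method, as for cliques in random graphs. Put $q=(1-p^s)^{n-s}=\exp(-O(\log^{3/2}n))$. Then

$$\mathbb EN_s=\binom ns^2p^{s^2}q^2=\exp\bigl((1+o(1))s\log n\bigr).$$

Consider two pairs sharing $x$ rows and $y$ columns. The proportion of such choices is at most $(s^2/n)^{x+y}$. Both blocks are observed with probability $p^{2s^2-xy}$, and $p^{-xy}\le p^{-s(x+y)/2}\le n^{(x+y)/2}$.

Suppose first that $x,y\le s/2$. Testing maximality only on rows and columns outside both pairs contributes an independent factor at most

$$(1-2p^s+p^{3s/2})^{2(n-2s)}=(1+o(1))q^4.$$

These choices contribute at most $(1+o(1))\sum_{x,y\ge0}(s^2/\sqrt n)^{x+y}=1+o(1)$ to $\mathbb EN_s^2/(\mathbb EN_s)^2$. The other choices contribute $O\bigl(q^{-4}(s^2/\sqrt n)^{s/2}\bigr)=o(1)$. Chebyshev's inequality proves concentration.

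Conditional on maximality, the rows outside $I$ are independent. Each is private to a given $j$ with probability at least $(1-p)p^{s-1}$. The expected number of private rows is thus at least $(2-o(1))h$. Chernoff's bound and a union bound over $I\sqcup J$ prove the last assertion. □

## D. PROOF OF LEMMA 4.2

*Proof:* Let $\xi,\zeta$ be the unit vectors in the directions $\xi_0,\zeta_0$. The projectors onto the column and row spaces of $X$ are

$$\Pi=ZZ^+-\xi\xi^T,\qquad\Pi'=Z^+Z-\zeta\zeta^T.$$

Put $K=\Gamma X^T$ and $S=U_X\psi(\Sigma_X)V_X^T$. The singular value decomposition and (15) give $\|S\|\le1/a$, $\|X^T\Gamma\|\le1$, and

$$(1-1/a)\Pi\preceq K\preceq\Pi,\qquad\Gamma^T=X^+-X^+SX^+,\qquad X^T\Gamma X^T=X^T-S^T. \tag{22}$$

*Balance of the weights.* Let $\alpha=\sum_{i\in I}w_i$ and $\beta=1-\alpha$. We show that both are at least $1/3$. By symmetry, assume $\alpha\le\beta$.

Split $Z=Z_I+Z_J$ into its parts in the rows $I$ and in the columns $J$. Rescaling the two groups of weights moves $X$ within $\mathcal C$ in the directions $\pm\Delta$, where $\Delta=Z_I/\alpha-Z_J/\beta$. Hence $\langle\Gamma,\Delta\rangle=0$.

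The two parts have orthogonal row spaces and orthogonal column spaces. Thus $Z^+\Delta$ and $\Delta Z^+$ are symmetric, with nonzero eigenvalues $1/\alpha$ and $-1/\beta$, each of multiplicity $s$. Direct multiplication in (14) gives $XZ^+X=X$ and $\xi^T\Delta\zeta=0$. Therefore

$$X^+=\Pi'Z^+\Pi,\qquad\Pi\Delta\Pi'=\Delta-\xi\xi^T\Delta-\Delta\zeta\zeta^T.$$

Since $\|Z^+\|\le1$, it follows that

$$\operatorname{Tr}(X^+\Delta)\ge\frac{s-2}\alpha-\frac s\beta,\qquad\|X^+\Delta X^+\|\le\frac3\alpha.$$

Using (22) and $\|S\|_*\le2s/a$, we get

$$0=\langle\Gamma,\Delta\rangle\ge\frac{s-2-6s/a}\alpha-\frac s\beta.$$

For large $n$, this gives $\alpha\ge1/3$.

The matrix $A^TA$ is block diagonal. Its block on $I$ is the identity, and its block on $J$ is at least $h$ times the identity. Hence $(\xi_0)_I=w_I$, $\|(\xi_0)_{I^c}\|^2\le1/h$, and $\|\xi_0\|^2\ge1/(9s)$. Consequently

$$\xi_i^2\le9sw_i^2\quad(i\in I),\qquad\|\xi_{I^c}\|^2\le9s/h\le\tfrac12. \tag{23}$$

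We now prove the three assertions for rows. The arguments for columns are identical.

*Part 1.* Let $x\notin I$. Choose $j\in J$ with $(x,j)\notin\Omega$, and a row $x'$ private to $j$. Moving $A_x$ towards $e_j^T$ stays in $\mathcal C$ and moves $X_x$ towards $X_{x'}$. Minimality gives $K_{xx}\le K_{xx'}$, so $K_{xx}\le K_{x'x'}$ by Cauchy–Schwarz.

At least $h$ rows of $X$ equal $X_{x'}$, so $\Pi_{x'x'}\le1/h$. By (22), $\Pi_{xx}\le2/h$.

Let $\ell_x$ be the $x$th diagonal entry of the projector onto $\mathcal U$. Then $\ell_x=\Pi_{xx}+\xi_x^2$. Since $\xi_{I^c}\in\mathcal U$, (23) gives $\xi_x^2\le\ell_x/2$. Thus $\ell_x\le4/h$.

*Part 2.* If column $y$ is private to $i$ and row $x$ is private to $j$, then

$$\mathbf 1=Xe_y+e_i/w_i=X^Te_x+e_j/w_j,\qquad X_{xy}=1. \tag{24}$$

Choose $i,j$ with $w_i,w_j\ge1/(3s)$. By (22) and (24),

$$\|\Gamma\mathbf 1\|\le1+3s,\qquad|\mathbf 1^T\Gamma\mathbf 1|\le2+6s+9s^2\le10s^2.$$

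Now use $\Gamma Z^T=K-\Gamma\mathbf 1\mathbf 1^T$, together with $0\preceq K\preceq I$ and $\operatorname{Tr}K\le2s$.

*Part 3.* Fix any $i\in I$. Varying $w$ in the direction $e_i-w$ gives

$$K_{ii}-(\Gamma\mathbf 1)_i=w_i\langle\Gamma,Z\rangle.$$

Apply (24) with this $i$ and the index $j$ of Part 2. We find

$$|(\Gamma\mathbf 1)_i|=w_i\,|\mathbf 1^T\Gamma\mathbf 1-e_y^TX^T\Gamma\mathbf 1|\le w_i(10s^2+2+3s).$$

Thus $K_{ii}\le22s^2w_i$. On the other hand, (22) and (23) give $K_{ii}\ge(1-1/a)(1-9sw_i^2)$. These bounds are incompatible if $w_i<1/(50s^2)$. □
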